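# Guaranteed Risk for Selective Classifiers: A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SGR algorithm of Geifman and El-Yaniv chooses a rejection threshold by binary search over $m$ labeled examples. Their main theorem asserts that its risk bounds, each computed at level $\delta/\lceil\log_2 m\rceil$, hold together with probability greater than $1-\delta$. This theorem cannot be proved as stated, because it is false for every $m\ge2$. We show that its conclusion holds at level $\delta/(m+1)$, for all thresholds at once and with no assumption on the distribution. The proof is one conditioning step and one union bound. Among divisors that depend only on $m$, the divisor $m+1$ is optimal to within a factor of two.

## 1 Introduction

A classifier that may abstain is most useful when its error rate on the accepted inputs can be certified. Usually one sample serves both to choose the rejection threshold and to certify it, and the analysis must account for this double use.

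Geifman and El-Yaniv [4] proposed *selection with guaranteed risk* (SGR) for this task. It evaluates the exact binomial bound [2, 3] at the $k=\lceil\log_2 m\rceil$ thresholds visited by a binary search. The proof sketch of their Theorem 3.2 treats each visited threshold as fixed and adds up $k$ failure probabilities. The argument has since been reused, for example in [7, Appendix H]. However, each threshold is the score of a sample point, and the choice of that point depends on the labels.

Other work takes a union bound over all candidate thresholds. Learn then Test [1] does so for a grid fixed in advance, which does not cover the thresholds of SGR. The closest statement to ours is that of Zhou and Wang [6], who use level $\delta/m$ at the $m$ sample scores and appeal to a Bonferroni correction over them. That argument needs each sample threshold to fail with probability at most its nominal level. We will see that a single one can exceed this level by a factor of about $m/2$. Our theorem shows that their binomial rule is nevertheless valid. We know of no earlier proof of this, and of no earlier counterexample to the SGR theorem.

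In this paper we refute the original statement and prove a corrected one. The correction is weaker in the level at which the bounds are computed, and stronger in that it covers every threshold. Its proof takes the union bound over the *number of correctly classified accepted examples*, so the search, the order statistics and ties need no analysis. We examine the sample from the rejected side up to a stopping threshold. This device is borrowed from the analysis of false discovery rates by Storey, Taylor and Siegmund [5], and splitting an event by the value of the stopping threshold is the classical method for maximal inequalities. No result of [4] is used, including its binomial lemma.

## 2 Problem Setting

Fix a distribution $P$ on $\mathcal X\times\mathcal Y$, a classifier $f$, and a measurable score $\kappa:\mathcal X\to\mathbb R$. The loss is the 0/1 loss. The selection function $g_\theta$ accepts $x$ when $\kappa(x)\ge\theta$. Let $\Theta=\{\theta: P(\kappa(X)\ge\theta)>0\}$. For $\theta\in\Theta$, the *selective risk* and the *selective accuracy* are
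$$R(f,g_\theta)=P\big(f(X)\ne Y\mid\kappa(X)\ge\theta\big),\qquad c_\theta=1-R(f,g_\theta).$$

Let $S_m$ consist of $m$ independent examples from $P$. Write $N_\theta$ for the number that $g_\theta$ accepts, and $C_\theta$ for the number that are both accepted and correctly classified. Lowering $\theta$ cannot decrease either count.

Let
$$T(s,n,c)=\Pr\{\mathrm{Bin}(n,c)\ge s\}.$$
For $1\le s\le n$, this function of $c$ increases continuously and strictly from 0 to 1. Given a level $\alpha\in(0,1)$, let $B_\alpha(s,n)$ be the solution $b$ of $T(s,n,1-b)=\alpha$. This is exactly the bound $B^*$ of [4] for $n$ examples with $n-s$ errors. For $s=0$ there is no solution, and we set $B_\alpha(0,n)=1$ as usual.

We say that the bound is *violated at* $\theta$ if $R(f,g_\theta)>B_\alpha(C_\theta,N_\theta)$. By the definition of $B_\alpha$,
$$\text{the bound is violated at }\theta\iff T(C_\theta,N_\theta,c_\theta)<\alpha. \tag{1}$$
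In particular, a violation requires $C_\theta\ge1$.

## 3 Guaranteed Risk Control at All Thresholds

We first restate SGR, for $m\ge2$, with its level as a parameter.

**Algorithm 1** (SGR [4] at level $\alpha$, with target risk $r^*$).

1. Sort the sample by increasing score. Set $z_{\min}=1$ and $z_{\max}=m$.
2. For $i=1,\dots,k=\lceil\log_2m\rceil$:
   - Set $z=\lceil(z_{\min}+z_{\max})/2\rceil$, $\theta_i=\kappa(x_z)$ and $b_i=B_\alpha(C_{\theta_i},N_{\theta_i})$.
   - If $b_i<r^*$, set $z_{\max}=z$. Otherwise set $z_{\min}=z$.
3. Return $(f,g_{\theta_k})$ and $b_k$.

Theorem 3.2 of [4] claims that for $\alpha=\delta/k$,
$$\Pr\{\exists i:\ R(f,g_{\theta_i})>b_i\}<\delta. \tag{2}$$
Section 4 disproves this claim. The corrected theorem rests on the following lemma, which says that all violations with the same value of $C_\theta$ together have probability at most $\alpha$.

**Lemma 3.1.** *For every finite $F\subset\Theta$ and every $s\in\{1,\dots,m\}$,*
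$$\Pr\{\text{the bound is violated at some }\theta\in F\text{ with }C_\theta=s\}\le\alpha.$$

**Proof.** Let $\sigma$ be the smallest $\theta\in F$ with $T(s,N_\theta,c_\theta)<\alpha$, or $\infty$ if there is none. If the bound is violated at $\theta\in F$ and $C_\theta=s$, then $\sigma\le\theta$ by (1), and hence $C_\sigma\ge s$.

Fix $\theta\in F$, and condition on which examples $g_\theta$ rejects and on their scores. This determines $N_t$ for every $t\le\theta$, and therefore whether $\sigma=\theta$. The accepted examples remain independent with law $P(\,\cdot\mid\kappa(X)\ge\theta)$, so $C_\theta$ is conditionally $\mathrm{Bin}(N_\theta,c_\theta)$. Thus the probability in the lemma is at most
$$\sum_{\theta\in F}\Pr\{\sigma=\theta,\ C_\theta\ge s\}=\sum_{\theta\in F}\mathbf E\big[\mathbf 1\{\sigma=\theta\}\,T(s,N_\theta,c_\theta)\big]\le\alpha\sum_{\theta\in F}\Pr\{\sigma=\theta\}\le\alpha.\qquad\Box$$

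**Theorem 3.2 (corrected SGR theorem).** *For all $P$, $f$, $\kappa$, $m$ and $\alpha\in(0,1)$,*
$$\Pr\{\exists\theta\in\Theta:\ R(f,g_\theta)>B_\alpha(C_\theta,N_\theta)\}\le m\alpha. \tag{3}$$
*In particular, SGR at level $\alpha=\delta/(m+1)$ satisfies (2) for every $\delta\in(0,1)$ and every $r^*$.*

**Proof.** Summing Lemma 3.1 over $s$ gives the bound $m\alpha$ for any finite set of thresholds. An increasing union extends it to $\Theta\cap\mathbb Q$.

Now let rationals $t$ increase to $\theta\in\Theta$. The sets $\{\kappa\ge t\}$ decrease to $\{\kappa\ge\theta\}$, so $c_t\to c_\theta$, and eventually $(C_t,N_t)=(C_\theta,N_\theta)$. The inequality in (1) is strict, so a violation at $\theta$ forces one at a rational threshold. This proves (3).

The thresholds of SGR are sample scores, which lie in $\Theta$ almost surely. Since $m\delta/(m+1)<\delta$, (2) follows. $\Box$

The theorem allows any rule for choosing the threshold. For example, one may take the lowest sample score whose bound is below $r^*$, which maximizes coverage among the certified sample thresholds.

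**Remark.** The original level $\delta/k$ is valid for $k$ thresholds chosen independently of $S_m$. Indeed, fix $\theta$, condition on $N_\theta=n$, and let $s_0\le n+1$ be the least integer with $T(s_0,n,c_\theta)<\alpha$. By (1), a violation is the event $C_\theta\ge s_0$, whose conditional probability is $T(s_0,n,c_\theta)<\alpha$. A union bound over the $k$ thresholds finishes the argument. This is the case that the sketch in [4] covers.

## 4 Counterexamples

To specify an example it suffices to give the joint law of the score and of the event $f(X)=Y$. Every such law is realized by a constant classifier and binary labels.

### 4.1 A Sample of Size Two

Take $m=2$ and $\delta=0.01$. Then $k=1$, the original level is $\alpha=0.01$, and $\theta_1$ is the larger of the two scores. Let $P$ have three atoms.

| Atom | Score | Prediction | Mass |
|---|---|---|---|
| $v_0$ | 2 | wrong | 0.901 |
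| $v_1$ | 2 | correct | 0.004 |
| $v_2$ | 1 | correct | 0.095 |

If both examples are $v_2$, then $\theta_1=1$ and $b_1=1-\sqrt{0.01}=0.9$, while the risk is $0.901$. If one example is $v_0$ and the other is $v_1$, then $\theta_1=2$ and $b_1=\sqrt{0.99}<0.995$, while the risk is $901/905>0.995$. The probability of a violation is therefore at least
$$0.095^2+2\cdot0.901\cdot0.004=0.016233>\delta,$$
which contradicts (2).

### 4.2 Arbitrary Sample Sizes

The same construction shows that the divisor must be linear in $m$. We use the estimate
$$c^s\le T(s,n,c)\le\binom ns c^s\qquad(1\le s\le n). \tag{4}$$
The lower bound comes from success in the first $s$ trials, and the upper bound from a union over all sets of $s$ trials.

**Theorem 4.1.** *Fix $m\ge2$ and $\varepsilon>0$. For every sufficiently small $\alpha$:*

*(a) There is an example in which the first bound of SGR at level $\alpha$ is violated with probability at least $(\lceil m/2\rceil+1-\varepsilon)\alpha$, for every $r^*$.*

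*(b) There is an example in which the left side of (3) is at least $(m-\varepsilon)\alpha$.*

**Proof.** Fix $h\in\{1,\dots,m\}$ and $\lambda\in(0,1)$ with $m(1-\lambda)<\varepsilon$. All limits are as $\alpha\to0$. For $s=h,\dots,m$, create a correctly classified atom $v_s$ with score $1/s$ and mass
$$q_s=\left(\lambda\alpha\Big/\binom ms\right)^{1/s}.$$
Give the remaining mass $w=1-o(1)$ to a misclassified atom $v_0$ with score $1/h$. Since $q_t=o(q_s)$ for $t<s$,
$$c_{1/s}=\frac{q_h+\dots+q_s}{w+q_h+\dots+q_s}=(1+o(1))\,q_s .$$

Let $D_s$ be the event that the sample consists of $s$ copies of $v_s$ and $m-s$ copies of $v_0$. These events are disjoint, and
$$\Pr(D_s)=\binom ms q_s^s\,w^{m-s}=(1+o(1))\lambda\alpha .$$
On $D_s$ we have $N_{1/s}=m$ and $C_{1/s}=s$. By (4), $T(s,m,c_{1/s})\le(1+o(1))\lambda\alpha<\alpha$, so the bound is violated at $1/s$. For small $\alpha$, the union of the events $D_s$ has probability at least $(m-h+1-\varepsilon)\alpha$. Taking $h=1$ proves (b).

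For (a), take $h=\lfloor m/2\rfloor$, so that $\theta_1$ is the $(h+1)$th smallest score. On $D_s$ with $s>h$, the $s$ smallest scores equal $1/s$. On $D_h$, all scores equal $1/h$. Thus $\theta_1=1/s$ on every $D_s$, and there are $m-h+1=\lceil m/2\rceil+1$ such events. $\Box$

By (b), the constant $m$ in (3) cannot be lowered. By (a), if SGR at level $\delta/K(m)$ satisfies (2) for all distributions and all $\delta$, then
$$K(m)\ge\lceil m/2\rceil+1 .$$
Since $\lceil\log_2m\rceil\le\lceil m/2\rceil$, the original theorem is false for every $m\ge2$.

### 4.3 Scores Without Ties

One might hope to save the level $\delta/k$ by assuming continuous scores, or by rejecting the example that defines the threshold. These changes do not suffice, even together. The labels can steer the search toward a violation along either of two paths.

**Theorem 4.2.** *Let $m=2^k$ with $k\ge16$, and let $\varepsilon>0$. For every sufficiently small $\alpha$, there are a target $r^*$ and an example with continuously distributed scores in which SGR at level $\alpha$ computes a violated bound with probability at least $(2k-15-\varepsilon)\alpha$. The same holds if acceptance is redefined as $\kappa(x)>\theta$.*

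Since $2k-15>k$, this contradicts (2) at $\alpha=\delta/k$ for small $\delta$.

**Proof.** Let $X$ be uniform on $[0,1]$, let $\kappa(x)=2-x$, and let $U_1<\dots<U_m$ be the ordered inputs. Index $z$ in Algorithm 1 corresponds to $U_n$ with *rank* $n=m+1-z$. At rank $n$ the $n-e$ smallest inputs are accepted, where $e=0$ for the original rule and $e=1$ for the strict rule. If all tests $b_i<r^*$ pass, the search visits the ranks $m-2^{k-i}$ for $i=1,\dots,k$. If none passes, it visits the ranks $2^{k-i}$.

*Locating the thresholds.* Let $\mathcal N$ be the set of ranks on these two paths with $d_n=\min(n,m-n)\ge64$. The paths share only the rank $m/2$, so $|\mathcal N|=2k-13$. For $n\in\mathcal N$, put
$$I_n=\left[\frac{n-d_n/4}{m+1},\ \frac{n+d_n/4}{m+1}\right]\subset(0,1).$$
Consecutive ranks in $\mathcal N$ have values of $d_n$ of the form $d$ and $2d$, and they differ by $d$. Hence these intervals are disjoint. The variable $U_n$ has mean $n/(m+1)$ and variance
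$$\frac{n(m+1-n)}{(m+1)^2(m+2)}\le\frac{2d_n}{(m+1)^2}.$$
Chebyshev's inequality gives $\Pr\{U_n\notin I_n\}\le32/d_n$. These bounds sum to at most 1 along each path, so
$$\sum_{n\in\mathcal N}\Pr\{U_n\in I_n\}\ge2k-15. \tag{5}$$

*Choosing the labels.* Fix $\lambda\in(0,1)$ and let $p_n=(\lambda\alpha)^{1/(n-e)}$, which increases with $n$. Define a continuous function $G$ on $[0,1]$ by setting $G(0)=0$ and $G(u)=p_nu$ on $I_n$, interpolating linearly across the gaps, and keeping $G$ constant after the last interval. Its finitely many slopes are nonnegative and tend to 0 as $\alpha\to0$. For small $\alpha$ we may therefore set
$$P(f(X)=Y\mid X=x)=G'(x).$$
For $u\in I_n$, accepting $[0,u]$ or $[0,u)$ then gives selective accuracy $G(u)/u=p_n$.

Let $D_n$ be the event that $U_n\in I_n$, the $n-e$ smallest inputs are classified correctly, and all the others are misclassified. These events are disjoint. Condition on $U_n=u$ in the interior of $I_n$. The $n-1$ smaller inputs, taken in random order, are independent and uniform on $[0,u]$, so each is correct with probability $p_n$. The input $u$ is also correct with probability $G'(u)=p_n$. Hence the $n-e$ smallest inputs are all correct with probability $p_n^{n-e}=\lambda\alpha$. Independently, the others are all wrong with probability at least $(1-\max G')^m=1-o(1)$. By (5),
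$$\Pr\Big(\bigcup_{n\in\mathcal N}D_n\Big)\ge(1-o(1))(2k-15)\lambda\alpha. \tag{6}$$

*Steering the search.* Let $s_0=m/2-e$ and $r^*=1-\alpha^{1/(s_0-1/2)}$. By (4), for $1\le s\le N\le m$,
$$(2^{-m}\alpha)^{1/s}\le1-B_\alpha(s,N)\le\alpha^{1/s}.$$
So for small $\alpha$, a test passes exactly when at least $s_0$ accepted examples are correct.

On $D_n$ with $n\ge m/2$, the test passes at every rank that is at least $m/2$, and the search follows the first path. On $D_n$ with $n<m/2$, the whole sample has fewer than $s_0$ correct examples, and the search follows the second path. In both cases it visits rank $n$. There the computed bound is $1-\alpha^{1/(n-e)}$, which is smaller than the risk $1-p_n$. Thus every $D_n$ produces a violation, and (6) with $\lambda$ close to 1 proves the theorem. $\Box$

## 5 Concluding Remarks

The number of iterations of SGR is not a valid divisor for its confidence parameter. Replacing $\lceil\log_2m\rceil$ by $m+1$ restores the guarantee, and no divisor depending only on $m$ can be smaller than $\lceil m/2\rceil+1$.

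The numerical cost of the correction is moderate. With no errors among $n$ accepted examples, the bound is $1-\alpha^{1/n}\le\ln(1/\alpha)/n$. For $m=5000$ and $\delta=0.001$, as in the CIFAR experiments of [4], the correction raises $\ln(1/\alpha)$ from about 9.5 to about 15.4.

Our counterexamples use classifiers with high risk, and Theorems 4.1 and 4.2 take $\delta$ small for a given $m$. They refute the distribution-free theorem, but they do not show that any bound reported in the experiments of [4] is wrong. We have not determined the best divisor when it may depend on $\delta$ as well as on $m$.
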